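# Federated Bilevel Optimization with Optimal Sample Complexity in Every Problem Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FedBiOAcc algorithm of Li, Huang and Huang finds an $\epsilon$-stationary point of a federated bilevel problem with $O(\kappa^{19/3}\epsilon^{-1})$ communication rounds and $O(\kappa^{8}M^{-1}\epsilon^{-3/2})$ oracle calls on each of $M$ clients, where $\kappa=L/\mu$ is the condition number. We determine the optimal number of calls for small $\epsilon$. Up to a universal factor, it equals

$$
\frac{\kappa^3\Delta}{M\epsilon^{3/2}}\left(\sigma_{f,1}\sigma_{f,2}+\frac{(L_f+\rho C_f/\mu)^2}{\mu^2}\,\sigma_{g,1}\sigma_{g,2}+\frac{C_f^2}{\mu^2}\,\sigma_{g,2}\sigma_{g,3}\right).
$$

Here $\Delta$ is the initial gap, $C_f,L_f,\rho$ are Lipschitz constants, and $\sigma_{f,k},\sigma_{g,k}$ measure the noise in the $k$-th derivatives of the upper and lower objectives. In the setting of FedBiOAcc, the optimal power of $\kappa$ is therefore $3$ for the upper objective and $7$ for the lower objective. One algorithm attains both with $O(\kappa^{7/2}\epsilon^{-1})$ rounds and no bound on heterogeneity. The lower bound covers all randomized algorithms, with arbitrary reuse of samples and access to derivatives of every order. It holds even when the noise is bounded and smooth with probability one.

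## 1 Introduction

In a bilevel problem, the objective depends on the solution of a second optimization problem. Hyper-parameter tuning, data cleaning and representation learning all have this form. In Federated Learning the data of both levels are spread over clients, so an algorithm pays for communication as well as for stochastic derivatives. Li, Huang and Huang [1, Theorem 3.6] showed that, after $T$ steps with batch size $b$ and one communication every $I$ steps, their FedBiOAcc algorithm has mean squared hyper-gradient norm

$$
O\left(\frac{\kappa^{19/3}I}{T}+\frac{\kappa^{16/3}}{(bMT)^{2/3}}\right). \tag{1}
$$

This bound charges all oracles equally, and it does not show which sources of noise are responsible for the large powers of $\kappa$. We ask: *how many stochastic derivatives of each level does a federated bilevel problem require, and can that number be attained with little communication?*

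**Table 1: Cost of reaching $\mathbb E\|\nabla h\|^2\le\epsilon$ when all constants except $\mu$ are fixed.** The last four columns count, per client, gradients of $f$, gradients of $g$, Jacobian-vector products and Hessian-vector products. The first three rows are taken from [1], and $p(\kappa)$ is an unspecified polynomial. Our counts omit the one call that each client makes in every round.

| Algorithm | Rounds | $Gc(f)$ | $Gc(g)$ | $JV$ | $HV$ |
|---|---|---|---|---|---|
| FedNest [2] | $\kappa^9/\epsilon^2$ | $\kappa^5/\epsilon^2$ | $\kappa^9/\epsilon^2$ | $\kappa^5/\epsilon^2$ | $\kappa^9/\epsilon^2$ |
| SimFBO [3] | $p(\kappa)/\epsilon$ | $\frac{p(\kappa)}{M\epsilon^2}$ | $\frac{p(\kappa)}{M\epsilon^2}$ | $\frac{p(\kappa)}{M\epsilon^2}$ | $\frac{p(\kappa)}{M\epsilon^2}$ |
| FedBiOAcc [1] | $\kappa^{19/3}/\epsilon$ | $\frac{\kappa^8}{M\epsilon^{3/2}}$ | $\frac{\kappa^8}{M\epsilon^{3/2}}$ | $\frac{\kappa^8}{M\epsilon^{3/2}}$ | $\frac{\kappa^8}{M\epsilon^{3/2}}$ |
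| **FedBiOTrack (this paper)** | $\kappa^{7/2}/\epsilon$ | $\frac{\kappa^3}{M\epsilon^{3/2}}$ | $\frac{\kappa^7}{M\epsilon^{3/2}}$ | $\frac{\kappa^4}{M\epsilon^{3/2}}$ | $\frac{\kappa^6}{M\epsilon^{3/2}}$ |

We study the problem

$$
\min_{x\in\mathbb R^p}h(x):=f(x,y_x),\qquad y_x=\arg\min_{y\in\mathbb R^d}g(x,y), \tag{2}
$$

where $f=\frac1M\sum_mf^{(m)}$ and $g=\frac1M\sum_mg^{(m)}$. Client $m$ holds $f^{(m)}=\mathbb E_\xi f^{(m)}(\cdot;\xi)$ and $g^{(m)}=\mathbb E_\xi g^{(m)}(\cdot;\xi)$.

An informal count explains the exponents $3$ and $7$. An error in $\nabla_yg$ can be amplified by $\kappa^3$ in the hyper-gradient, so a useful estimate of $\nabla_y g$ costs $\kappa^6/\epsilon$ samples. The estimate stays useful while $y$ moves a constant distance, and $y$ may have to travel a distance $\kappa/\sqrt\epsilon$. The product is $\kappa^7\epsilon^{-3/2}$. An error in $\nabla f$ is amplified only by $\kappa$, which gives $\kappa^3\epsilon^{-3/2}$.

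Our **contributions** are the following.

1. We give an algorithm, FedBiOTrack, whose rate is explicit in all smoothness and noise constants (Theorem 3.5). With the resources of FedBiOAcc, it replaces the exponents $19/3$ and $16/3$ in (1) by $7/2$ and $14/3$. It needs no heterogeneity assumption.
2. We prove that, for small $\epsilon$, its number of calls to $f$ and its total number of calls to $g$ are each optimal up to a universal factor (Theorem 4.1). This holds jointly in $M$, $\Delta$, $\epsilon$ and the ten smoothness and noise constants.
3. Our hard instances have almost surely bounded and smooth noise. The result is therefore the same whether smoothness of the samples is assumed in mean square or sample by sample.

**Notations.** We write $z=(x,y)$ and $z_x=(x,y_x)$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\Pi_Q$ is the projection onto $Q$. For a random vector $X$ and a random matrix $N$,

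$$
\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2},\qquad \|N\|_*=\sup_{\|a\|=\|u\|=1}\max\{\|Na\|_{L^2},\|N^\top u\|_{L^2}\}.
$$

Thus $\|N\|_*^2\le\mathbb E\|N\|^2$. The letters $c$ and $C$, alone or with a numerical subscript, denote positive universal constants.

## 2 Related Works

All rates below are converted to the criterion $\mathbb E\|\nabla h\|^2\le\epsilon$. Ghadimi and Wang [4] gave a non-asymptotic analysis of (2), and variance reduction brought the sample complexity to about $\epsilon^{-3/2}$ [5, 6]. Treating the solution of the hyper-gradient's linear system as a third iterate is the approach of [7, 8]. The closest work to ours is [1], which combines this approach with the STORM estimator [9] and local steps. Recent federated methods that use only gradients need $\kappa^{10}M^{-1}\epsilon^{-5/2}$ iterations [10] or $\kappa^{15/2}M^{-1}\epsilon^{-5/2}$ iterations [11].

For exact oracles on one machine, Chen, Ji and Zhang [12] obtain $\tilde O(\kappa^{7/2}\epsilon^{-1})$ by accelerating the inner loop, and they prove a lower bound $\Omega(\kappa^{5/2}\epsilon^{-1})$. Our exponent for the number of rounds is theirs. With mean-square smooth lower gradients, a first-order method achieves $O(\kappa^9\epsilon^{-2})$ [13]. For finite sums whose $n$ lower components are each strongly convex, Zhou and Niu [14] obtain $\tilde O(n+\sqrt n\kappa^{7/2}\epsilon^{-1})$. As in [1], we do not assume that individual samples are convex.

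Lower bounds for stochastic bilevel problems appear in [12, 15, 16, 17, 18]. For example, Pan and Yang [17] prove $\Theta(\kappa^{11}\epsilon^{-3})$ for single-point gradient oracles. These results concern oracle models in which the rate $\epsilon^{-3/2}$ is unavailable. Under mean-square smoothness, Arjevani et al. [19] prove $\Omega(\epsilon^{-3/2})$ for single-level problems, and Song and Xu [20] prove $\Omega(\kappa^{3/2}\epsilon^{-3/2})$ for minimax problems. The samples in [19] have smoothness constants that diverge as $\epsilon\to0$, and that paper leaves the almost surely smooth case open. Our construction covers this case, although we make no priority claim for its single-level specialization.

Several ingredients of our lower bound have precedents. Chains of hidden directions come from [21], and smooth indicators of the current link from [19]. Hiding a vector in weakly biased signs is classical in stochastic convex optimization [22]. Placing a noisy chain term in a scalar lower variable follows [15]. A lower block with solution proportional to $\kappa x$, together with cutoffs and compensation terms, is used in [16]. We combine these with cone-shaped links, and with a two-stage coupling that amplifies lower-level gradient noise by the full factor $\kappa^3$.

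## 3 Federated Bilevel Optimization

### 3.1 Assumptions

The first three assumptions concern only the averaged objectives.

**Assumption 3.1.** The function $g(x,\cdot)$ is $\mu$-strongly convex. The initial point $(x_1,y^0)$ satisfies $h(x_1)-\inf h\le\Delta$ and $\|y^0-y_{x_1}\|^2\le\Delta_y$.

**Assumption 3.2.** The function $f$ is $L_f$-smooth, and $\|\nabla f\|\le C_f$.

**Assumption 3.3.** The function $g$ is $L$-smooth, and $\nabla_{xy}g$ and $\nabla_{yy}g$ are $\rho$-Lipschitz. We take $\kappa=L/\mu\ge6$, enlarging $L$ if necessary.

For a uniformly random client $m$ and a sample $\xi$ of that client, define the noise functions $\tilde f=f^{(m)}(\cdot;\xi)-f^{(m)}$ and $\tilde g=g^{(m)}(\cdot;\xi)-g^{(m)}$. Let $N(z)$ be the Jacobian of $\nabla_y\tilde g$, so that $N(z)^\top u=(\nabla_{xy}\tilde g(z)u,\nabla_{yy}\tilde g(z)u)$.

**Assumption 3.4.** Samples are independent, $\tilde f$ is $C^1$, $\tilde g$ is $C^2$, and their derivatives have mean zero. For all $z,z'$,

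$$
\begin{aligned}
&\|\nabla\tilde f(z)\|_{L^2}\le\sigma_{f,1}, &&\|\nabla\tilde f(z)-\nabla\tilde f(z')\|_{L^2}\le\sigma_{f,2}\|z-z'\|,\\
&\|\nabla\tilde g(z)\|_{L^2}\le\sigma_{g,1},\quad \|N(z)\|_*\le\sigma_{g,2}, &&\|N(z)-N(z')\|_*\le\sigma_{g,3}\|z-z'\|.
\end{aligned}
$$

By Proposition C.2, we lose nothing by also requiring

$$
\sigma_{g,2}^2\le4\sigma_{g,1}\sigma_{g,3}. \tag{3}
$$

The variance bounds are those of [1]. The two Lipschitz conditions on the noise are not listed among the assumptions of [1], but its proof uses them: Lemmas C.2–C.4 there apply the Lipschitz constants to sampled derivatives. Some condition of this kind is necessary, since variance bounds alone force $\Omega(\epsilon^{-2})$ calls [19].

By *the setting of [1]* we mean that all constants except $\mu=L/\kappa$ are fixed positive numbers. In general, we define

$$
U=\frac{C_f}{\mu},\qquad K=L_f+\rho U,\qquad \bar L=\kappa^2K,
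$$

$$
\Sigma_f=\kappa^3\sigma_{f,1}\sigma_{f,2},\qquad
\Sigma_g=\kappa^3\left(\frac{K^2}{\mu^2}\sigma_{g,1}\sigma_{g,2}+U^2\sigma_{g,2}\sigma_{g,3}\right).
$$

### 3.2 The FedBiOTrack Algorithm

The hyper-gradient is $\nabla h(x)=\nabla_xf(z_x)-\nabla_{xy}g(z_x)u_x$ [4], where $u_x$ minimizes

$$
\phi_x(u)=\tfrac12u^\top\nabla_{yy}g(z_x)u-\langle\nabla_yf(z_x),u\rangle .
$$

As in [1], we maintain a triple $\omega=(x,y,u)$ with $\|u\|\le U$. The clients estimate four vector fields $F_j(\omega)$, one for each oracle in Table 1. The weight $w_j$ below bounds, up to a constant, how much an error in $F_j$ is amplified in the hyper-gradient. The numbers $A_j$ and $B_j$ bound the size and the rate of change of the weighted noise.

| $j$ | $F_j(\omega)$ | $w_j$ | $A_j$ | $B_j$ |
|---|---|---|---|---|
| 1 | $\nabla f(z)$ | $\kappa$ | $\kappa\sigma_{f,1}$ | $\kappa^2\sigma_{f,2}$ |
| 2 | $\nabla_yg(z)$ | $\kappa K/\mu$ | $\kappa K\sigma_{g,1}/\mu$ | $\kappa^2K\sigma_{g,2}/\mu$ |
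| 3 | $\nabla_{xy}g(z)u$ | $1$ | $U\sigma_{g,2}$ | $\kappa(U\sigma_{g,3}+K\sigma_{g,2}/\mu)$ |
| 4 | $\nabla_{yy}g(z)u$ | $\kappa$ | $\kappa A_3$ | $\kappa B_3$ |

The server follows $y_x$ and $u_x$ with two *trackers*. A tracker on a closed convex set $Q$ has a state $(a,v)\in Q^2$ and a query point $q=(a+\theta v)/(1+\theta)$. Given a gradient estimate $G$ at $q$, it performs

$$
v^+=\Pi_Q\Big((1-\theta)v+\theta q-\frac\theta\mu G\Big),\qquad a^+=(1-\theta)a+\theta v^+. \tag{4}
$$

This is a step of Nesterov's method in its single-projection form [23, 24].

> **Algorithm 1: FedBiOTrack**
>
> **Input:** $R$, $\eta$, $\theta$, and $\alpha_j,b_j$ for $j=1,\dots,4$; the point $x_1$; a $y$-tracker on $\mathbb R^d$; a $u$-tracker on $\{\|u\|\le U\}$.
>
> **For** $t=1,\dots,R$:
>
> 1. The server broadcasts $\omega_t=(x_t,y_t,u_t)$, where $y_t$ and $u_t$ are the query points of the trackers.
> 2. For each $j$, client $m$ draws a fresh minibatch $\mathcal B$. If $t=1$, it has size $b_jR$ and $G^{(m)}_{j,1}=F_j^{(m)}(\omega_1;\mathcal B)$. Otherwise it has size $b_j$ and
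> $$G^{(m)}_{j,t}=F^{(m)}_j(\omega_t;\mathcal B)+(1-\alpha_j)\big(G^{(m)}_{j,t-1}-F^{(m)}_j(\omega_{t-1};\mathcal B)\big).$$
> 3. The server forms $G_{j,t}=\frac1M\sum_mG^{(m)}_{j,t}$ and splits $G_{1,t}=(G^x_{1,t},G^y_{1,t})$.
> 4. It applies (4) to the $y$-tracker with $G_{2,t}$ and to the $u$-tracker with $G_{4,t}-G^y_{1,t}$.
> 5. It sets $\nu_t=G^x_{1,t}-G_{3,t}$ and $x_{t+1}=x_t-\eta\nu_t$.
>
> **Output:** $x_t$ for a uniformly random $t\in\{1,\dots,R\}$.

The trackers are initialized by a *warm-up* whose cost does not depend on $\epsilon$. Start them at $(y^0,y^0)$ and $(0,0)$. Run the same loop for $R_0$ rounds with $\eta=0$ and $\theta=\kappa^{-1/2}$, using plain minibatch averages of size $b_j^0$, where

$$
R_0=\Big\lceil8\sqrt\kappa\,\ln\Big(2+\frac{160\kappa^3K^2\Delta_y+2\kappa^2C_f^2}{\bar L\Delta}\Big)\Big\rceil,\qquad
b_j^0=1+\Big\lfloor\frac{15000A_j^2}{M\bar L\Delta}\Big\rfloor .
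$$

**Comparison with FedBiOAcc.** Both methods use STORM estimates and exchange $O(p+d)$ numbers per client and round. FedBiOAcc spends the samples of a round on local steps. We spend them on a minibatch at the shared iterate, which removes client drift and the need for a heterogeneity bound. Each oracle also receives its own batch size, and the two inner problems are accelerated.

### 3.3 Convergence Analysis

For a tracker with state $(a,v)$ and a $\mu$-strongly convex function $\phi$ with minimizer $a^*$, define

$$
V=\frac{\phi(a)-\phi(a^*)}{\mu}+\frac12\|v-a^*\|^2. \tag{5}
$$

Let $V^y_t$ and $V^u_t$ be this quantity at the start of round $t$, for $g(x_t,\cdot)$ and $\phi_{x_t}$ respectively. Our Lyapunov function for the inner problems is

$$
\mathcal P_t=80\kappa^2K^2V^y_t+L^2V^u_t .
$$

It controls both the hyper-gradient error and the distance between consecutive query points (Lemma A.3). That distance in turn controls the variance of the estimates (Lemma A.1). Closing this loop gives the main theorem.

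**Theorem 3.5.** *Let Assumptions 3.1–3.4 hold. For any positive integers $R,b_1,\dots,b_4$, put $\Xi=\sum_jA_jB_j/(Mb_j)$ and choose*

$$
\eta=\min\Big\{\frac1{400\sqrt\kappa\bar L},\Big(\frac{\Delta}{R\,\Xi^2}\Big)^{1/3}\Big\},\quad
\theta=400\bar L\eta,\quad
\alpha_j=\min\Big\{1,\frac1R+\frac{16C_1\eta^2B_j^2}{Mb_j}\Big\},
$$

*where $C_1$ is the universal constant of Lemma A.5. After the warm-up, Algorithm 1 makes at most $3b_jR$ calls of type $j$ per client and satisfies*

$$
\frac1R\sum_{t=1}^R\mathbb E\|\nabla h(x_t)\|^2\le C\left[\frac{\kappa^{5/2}K\Delta}{R}+\Big(\sum_{j=1}^4\frac{\Delta A_jB_j}{Mb_jR}\Big)^{2/3}+\sum_{j=1}^4\frac{A_j^2}{Mb_jR}\right].
$$

**Corollary 3.6.** *After the warm-up, an $\epsilon$-stationary point is reached in $R=\lceil C\kappa^{5/2}K\Delta/\epsilon\rceil$ rounds, with at most*

$$
C\Big(\frac{\Delta A_jB_j}{M\epsilon^{3/2}}+\frac{A_j^2}{M\epsilon}+R\Big)
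$$

*calls of type $j$ per client. Moreover, $A_1B_1=\Sigma_f$ and $\sum_{j=2}^4A_jB_j\le4\Sigma_g$.*

**Corollary 3.7.** *In the setting of [1], the last row of Table 1 holds for $\epsilon\le1$, including the warm-up. For all positive integers $b$ and $I\le T$, one can also achieve*

$$
\mathbb E\|\nabla h(\hat x)\|^2=O\left(\frac{\kappa^{7/2}I}{T}+\frac{\kappa^{14/3}}{(bMT)^{2/3}}\right) \tag{6}
$$

*with $O(T/I)$ rounds and $O(bT)$ calls per client.*

Both terms of (6) improve on (1). The total number of calls per client decreases linearly in $M$ up to $M\asymp\kappa^{7/2}\epsilon^{-1/2}$. In [1], the requirement $I\ge1$ limits this range to $M=O(\kappa^{5/3}\epsilon^{-1/2})$.

## 4 Lower Bound for Federated Bilevel Optimization

A *call* selects a client, one of its two objectives, a point, and a sample, which may be fresh or previously used. It returns the value and all derivatives of that sample function at that point. An algorithm is any randomized adaptive rule that accesses the instance only through calls. Communication and other computation are free. Its budgets $N_f$ and $N_g$ are finite bounds, independent of the dimensions, on the number of calls per client to the two objectives.

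**Theorem 4.1.** *There is a universal $c>0$ with the following property. Fix any positive values of the constants in Assumptions 3.1–3.4 satisfying $\kappa\ge6$ and (3). Then there is $\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$ and all $M$, every algorithm that guarantees $\mathbb E\|\nabla h(\hat x)\|^2\le\epsilon$ under these assumptions has*

$$
N_f\ge\frac{c\,\Delta\Sigma_f}{M\epsilon^{3/2}}\qquad\text{and}\qquad N_g\ge\frac{c\,\Delta\Sigma_g}{M\epsilon^{3/2}}.
$$

*This remains true if the guarantee is required only for identical clients whose noise satisfies, for every sample and every point,*

$$
\|\nabla^k\tilde f\|\le\sigma_{f,k}\ \ (k=1,2),\qquad\|\nabla^k\tilde g\|\le\sigma_{g,k}\ \ (k=1,2,3). \tag{7}
$$

*In the setting of [1], $\epsilon_0$ can be chosen independently of $\kappa$.*

The other terms in Corollary 3.6 are $O(1/\epsilon)$. Hence, for any fixed constants and $M$, and all sufficiently small $\epsilon$, both inequalities are attained simultaneously up to a universal factor. This proves the formula in the abstract.

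In the setting of [1], $\Sigma_f\asymp\kappa^3$ and $\Sigma_g\asymp\kappa^7$. The formula also locates the source of the exponent $7$: it comes from noise in the lower gradient combined with variation of the lower Hessian. When $\rho\le\mu L_f/C_f$, the optimal exponent falls to $5$.

## 5 Conclusion

We have determined the leading term of the oracle complexity of variance-reduced federated bilevel optimization, separately for the two levels and in every problem constant. In the setting of [1], it is attained with $O(\kappa^{7/2}\epsilon^{-1})$ rounds and arbitrary heterogeneity.

We do not prove that this number of rounds is optimal. Our lower bound concerns the total number of calls to $g$, so the $JV$ and $HV$ entries of Table 1 are upper bounds only. The hard instances have dimension growing with $1/\epsilon$ and their samples need not be convex in $y$, so fixed dimension or convex samples may allow faster rates.

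## A Proof for the FedBiOTrack Algorithm

Define the weighted estimation error $e_t\ge0$ and the weighted movement $D_t\ge 0$ by

$$
e_t^2=\sum_{j=1}^4w_j^2\|G_{j,t}-F_j(\omega_t)\|^2,\qquad
D_t^2=\frac{\|z_{t+1}-z_t\|^2}{\kappa^2}+\frac{\mu^2\|u_{t+1}-u_t\|^2}{\kappa^2K^2}.
$$

Put $\mathcal E=\sum_{t=1}^R\mathbb Ee_t^2$ and $\mathcal D=\sum_{t=1}^{R-1}\mathbb ED_t^2$. These sums are finite by induction on $t$, because the fields grow at most linearly and their noise has bounded variance on $\{\|u\|\le U\}$.

### A.1 Gradient Estimation Error

**Lemma A.1.** *If $1/R\le\alpha_j\le1$ for all $j$, then*

$$
\mathcal E\le\sum_{j=1}^4\left(\frac{3\alpha_jRA_j^2}{Mb_j}+\frac{2(1-\alpha_j)^2B_j^2}{\alpha_jMb_j}\,\mathcal D\right).
$$

*Proof.* Let $\tilde F_j$ be the single-sample noise in $F_j$. Conditionally on the iterates, a fresh sample satisfies

$$
w_j\|\tilde F_j(\omega_t)\|_{L^2}\le A_j,\qquad w_j\|\tilde F_j(\omega_{t+1})-\tilde F_j(\omega_t)\|_{L^2}\le B_jD_t .
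$$

The first bound, and the second for $j=1$, follow directly from Assumption 3.4. For $j=2$, integrate $N$ along the segment from $z_t$ to $z_{t+1}$. For $j=3,4$, use

$$
N(z')^\top u'-N(z)^\top u=(N(z')-N(z))^\top u'+N(z)^\top(u'-u).
$$

Let $\varepsilon_t=w_j(G_{j,t}-F_j(\omega_t))$. Then $\varepsilon_{t+1}-(1-\alpha_j)\varepsilon_t$ is an average of $Mb_j$ conditionally independent centered terms, $b_j$ from each client, of the form

$$
w_j\big[\alpha_j\tilde F_j(\omega_{t+1})+(1-\alpha_j)(\tilde F_j(\omega_{t+1})-\tilde F_j(\omega_t))\big].
$$

Therefore

$$
\mathbb E\|\varepsilon_{t+1}\|^2\le(1-\alpha_j)\mathbb E\|\varepsilon_t\|^2+\frac{2\alpha_j^2A_j^2+2(1-\alpha_j)^2B_j^2\,\mathbb ED_t^2}{Mb_j}.
$$

Sum over $t<R$ and divide by $\alpha_j$. The initial term is at most $A_j^2/(\alpha_jMb_jR)\le\alpha_jRA_j^2/(Mb_j)$. Summing over $j$ gives the claim. ∎

### A.2 Lower Problem Solution Error

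**Lemma A.2.** *Let $\phi,\phi'$ be $\mu$-strongly convex and $L$-smooth, with global minimizers $a^*,a'^*\in Q$, and let $\sup_Q\|\nabla\phi'-\nabla\phi\|\le\zeta$. Apply (4) with $0<\theta\le\kappa^{-1/2}$ and $G=\nabla\phi(q)+e$. Let $V$ be (5) for the old state and $\phi$, let $V'$ be (5) for the new state and $\phi'$, and let $q'$ be the new query point. Then*

$$
\|q-a^*\|^2\le2V,\qquad\|q'-q\|^2\le68\theta^2(V+V'),
$$

$$
V'\le\Big(1-\frac\theta4\Big)V+\frac{5\theta\|e\|^2}{2\mu^2}+\frac{6\zeta^2}{\theta\mu^2}.
$$

*Proof.* Rescale so that $\mu=1$ and $L\theta^2\le1$. Strong convexity gives $\|a-a^*\|^2+\|v-a^*\|^2\le2V$. This proves the first claim and also

$$
\|v-a\|\le\|a-a^*\|+\|v-a^*\|\le2\sqrt V. \tag{8}
$$

We have $q-a=\frac\theta{1+\theta}(v-a)$ and $q'-a=\frac{2\theta}{1-\theta^2}(v^+-a^+)$. By (8), $\|q'-q\|\le2\theta\sqrt V+8\theta\sqrt{V'}$, which gives the second claim.

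For the third, put $\bar v=(1-\theta)v+\theta q$, so that $a^+-q=\theta(v^+-\bar v)$. Smoothness and convexity give

$$
\phi(a^+)\le(1-\theta)\phi(a)+\theta\big[\phi(q)+\langle\nabla\phi(q),v^+-q\rangle\big]+\tfrac12\|v^+-\bar v\|^2 .
$$

The projection, strong convexity, and convexity of the squared norm give, respectively,

$$
\begin{aligned}
\theta\langle G,v^+-a^*\rangle&\le\tfrac12\big(\|\bar v-a^*\|^2-\|v^+-a^*\|^2-\|v^+-\bar v\|^2\big),\\
\phi(q)+\langle\nabla\phi(q),a^*-q\rangle&\le\phi(a^*)-\tfrac12\|q-a^*\|^2,\\
\|\bar v-a^*\|^2&\le(1-\theta)\|v-a^*\|^2+\theta\|q-a^*\|^2 .
\end{aligned}
$$

Let $V^+$ be (5) for the new state and the old function $\phi$. Combining the four inequalities,

$$
V^+\le(1-\theta)V-\theta\langle e,v^+-a^*\rangle\le(1-\theta)V+\tfrac\theta2V^++\theta\|e\|^2 .
$$

Hence $V^+\le(1-\theta/2)V+2\theta\|e\|^2$.

It remains to change the function. Since $\|\nabla\phi'(a^*)\|\le\zeta$, we have $\|a'^*-a^*\|\le\zeta$. Since $\phi'-\phi$ is $\zeta$-Lipschitz on $Q$,

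$$
\phi'(a^+)-\phi'(a'^*)\le\phi(a^+)-\phi(a^*)+\zeta\|a^+-a^*\|+\zeta^2 .
$$

With (8), this gives $V'\le V^++2\zeta\sqrt{V^+}+\frac32\zeta^2\le(1+\theta/4)V^++6\zeta^2/\theta$. Substitute the bound on $V^+$. ∎

**Lemma A.3.** *For $0<\theta\le\kappa^{-1/2}$,*

$$
\mathcal P_{t+1}\le\Big(1-\frac\theta8\Big)\mathcal P_t+220\,\theta e_t^2+\frac{504\bar L^2}{\theta}\|x_{t+1}-x_t\|^2, \tag{9}
$$

$$
\|\nu_t-\nabla h(x_t)\|^2\le12e_t^2+6\mathcal P_t, \tag{10}
$$

$$
D_t^2\le\|x_{t+1}-x_t\|^2+68\theta^2\bar L^{-2}(\mathcal P_t+\mathcal P_{t+1}). \tag{11}
$$

*Proof.* Write $Y_t=\kappa^2K^2V_t^y$, $Z_t=L^2V_t^u$ and $X_t=\|x_{t+1}-x_t\|$.

For the $y$-tracker, the gradient error is at most $\mu e_t/(\kappa K)$, and we may take $\zeta=LX_t$. Lemma A.2 gives

$$
Y_{t+1}\le(1-\theta/4)Y_t+\tfrac52\theta e_t^2+6\bar L^2X_t^2/\theta .
$$

For the $u$-tracker, Proposition C.1 shows that the error relative to $\nabla\phi_{x_t}(u_t)$ is at most $2e_t/\kappa+K\|y_t-y_{x_t}\|$. Its square is at most $(8e_t^2+4Y_t)/\kappa^2$. The same proposition allows $\zeta=2\kappa KX_t$. Thus

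$$
Z_{t+1}\le(1-\theta/4)Z_t+20\theta e_t^2+10\theta Y_t+24\bar L^2X_t^2/\theta .
$$

Adding $80$ times the first recursion proves (9).

Next,

$$
\|\nu_t-\nabla h(x_t)\|\le2e_t+K\|y_t-y_{x_t}\|+L\|u_t-u_{x_t}\|.
$$

Squaring and using the first claim of Lemma A.2 proves (10). Finally, $\bar L^2D_t^2=\kappa^2K^2\|z_{t+1}-z_t\|^2+L^2\|u_{t+1}-u_t\|^2$, so the second claim of that lemma proves (11). ∎

**Lemma A.4.** *After the warm-up, $\mathbb E\mathcal P_1\le\bar L\Delta$.*

*Proof.* Before the warm-up, $V^y\le\kappa\Delta_y$ and $V^u\le U^2$. The potential is therefore at most $80\kappa^3K^2\Delta_y+\kappa^2C_f^2$. During the warm-up, $x$ is fixed and

$$
\mathbb Ee_t^2\le\sum_j\frac{A_j^2}{Mb_j^0}\le\frac{\bar L\Delta}{3750}.
$$

Iterate (9) for $R_0$ rounds. The initial potential contributes at most $\bar L\Delta/2$, and the errors contribute at most $1760\bar L\Delta/3750<\bar L\Delta/2$. The potential does not depend on $\theta$, so the bound carries over to the main phase. ∎

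### A.3 Descent Lemma

**Lemma A.5.** *There is a universal $C_1$ such that, if $\theta=400\bar L\eta\le\kappa^{-1/2}$, then*

$$
\sum_{t=1}^R\mathbb E\|\nabla h(x_t)\|^2+\frac{\mathcal D}{\eta^2}\le C_1\Big(\frac\Delta\eta+\mathcal E\Big).
$$

*Proof.* Let $\mathcal N=\sum_{t\le R}\mathbb E\|\nu_t\|^2$ and $\mathcal P=\sum_{t\le R}\mathbb E\mathcal P_t$. Summing (9) and using Lemma A.4 gives

$$
\mathcal P\le\frac{\Delta}{50\eta}+1760\,\mathcal E+\frac{\mathcal N}{24}. \tag{12}
$$

The function $h$ is $4\bar L$-smooth and $\eta\le1/(8\bar L)$, so

$$
h(x_{t+1})\le h(x_t)-\frac\eta2\|\nabla h(x_t)\|^2-\frac\eta4\|\nu_t\|^2+\frac\eta2\|\nu_t-\nabla h(x_t)\|^2 .
$$

Sum this inequality and apply (10) and (12):

$$
\sum_{t=1}^R\mathbb E\|\nabla h(x_t)\|^2+\frac{\mathcal N}2\le\frac{2\Delta}\eta+12\mathcal E+6\mathcal P\le\frac{3\Delta}{\eta}+10572\,\mathcal E+\frac{\mathcal N}4 .
$$

The gradient sum and $\mathcal N$ are thus at most $C(\Delta/\eta+\mathcal E)$. By (12), so is $\mathcal P$. Finally, (11) gives $\mathcal D\le\eta^2(\mathcal N+136\cdot400^2\,\mathcal P)$. ∎

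### A.4 Proof of Convergence Theorem

*Proof of Theorem 3.5.* The number of calls is immediate from Algorithm 1. For each $j$, either $\alpha_j=1$ or $\alpha_j\ge16C_1\eta^2B_j^2/(Mb_j)$. In both cases, the coefficient of $\mathcal D$ in the $j$-th term of Lemma A.1 is at most $1/(8C_1\eta^2)$. By Lemma A.5,

$$
\mathcal E\le3R\sum_j\frac{\alpha_jA_j^2}{Mb_j}+\frac12\Big(\frac\Delta\eta+\mathcal E\Big).
$$

Rearranging and substituting $\alpha_j$ gives

$$
\mathcal E\le\frac\Delta\eta+6\sum_j\frac{A_j^2}{Mb_j}+96C_1R\eta^2\Xi^2 .
$$

A second use of Lemma A.5 yields

$$
\frac1R\sum_{t=1}^R\mathbb E\|\nabla h(x_t)\|^2\le C\Big(\frac{\Delta}{\eta R}+\eta^2\Xi^2+\sum_j\frac{A_j^2}{Mb_jR}\Big).
$$

The choice of $\eta$ finishes the proof. ∎

*Proof of Corollary 3.6.* Let $b_j$ be the least positive integer with

$$
Mb_jR\ge C\big(\Delta A_jB_j\epsilon^{-3/2}+A_j^2\epsilon^{-1}\big)
$$

and apply Theorem 3.5. By definition, $A_1B_1=\Sigma_f$ and $A_2B_2\le\Sigma_g$. By (3),

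$$
\frac{UK}\mu\sigma_{g,2}^2\le2\sigma_{g,2}\frac{UK}{\mu}\sqrt{\sigma_{g,1}\sigma_{g,3}}\le\frac{K^2}{\mu^2}\sigma_{g,1}\sigma_{g,2}+U^2\sigma_{g,2}\sigma_{g,3}.
$$

Hence $A_4B_4\le2\Sigma_g$, and $A_3B_3=A_4B_4/\kappa^2\le\Sigma_g$. ∎

*Proof of Corollary 3.7.* Here $K\asymp\kappa$. The $A_j$ have orders $\kappa,\kappa^3,\kappa,\kappa^2$, and the $B_j$ have orders $\kappa^2,\kappa^4,\kappa^3,\kappa^4$. The warm-up uses $R_0=O(\sqrt\kappa\log\kappa)$ rounds and $O(R_0+R_0A_j^2/(M\kappa^3))$ calls of type $j$. Table 1 now follows from Corollary 3.6.

For (6), first suppose that $T/I<\kappa^{3/2}$ or $bMT<\kappa^4$. Then the expression in (6) is at least $\kappa^2$. Since $\|\nabla h\|\le(1+\kappa)C_f$, it suffices to output $x_1$. Otherwise the warm-up fits within the stated resources. Apply Theorem 3.5 with $R=\lceil T/I\rceil$ and $b_j=Ib$, and note that $\kappa^6/(bMT)\le\kappa^{14/3}/(bMT)^{2/3}$. ∎

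## B Proof for the Lower Bound

The notation introduced in this appendix is local to it. All derivative bounds are for orders at most three, and their constants do not depend on the dimension.

### B.1 A Chain of Hidden Cones

Fix four $C^\infty$ functions on $\mathbb R$:

- $\beta$ is even, takes values in $[0,1]$, equals $1$ on $[-1,1]$, and is positive exactly on $(-2,2)$.
- $\chi$ equals $-1$ on $(-\infty,1/2]$, equals $1$ on $[4/5,\infty)$, and has $\chi'>0$ in between.
- $\psi$ takes values in $[0,1]$, equals $1$ on $(-\infty,2]$, and vanishes on $[3,\infty)$.
- $\Phi$ is nondecreasing, with $\Phi(t)=t$ for $t\le4$ and $\Phi(t)=5$ for $t\ge6$.

In any dimension, let $\pi_r(w)=\beta(\|w\|/r)w$. Then $\pi_r(w)=w$ for $\|w\|\le r$, and $\|\nabla^k\pi_r\|\le Cr^{1-k}$.

The chain has $J$ blocks $s=(s_1,\dots,s_J)$ in $\mathbb R^n$, two lengths $0<r\le\ell$, and a bias $0<\delta\le1$. It hides unit vectors $v_1,\dots,v_J\in\{\pm n^{-1/2}\}^n$. A sample is $\xi=(\xi_1,\dots,\xi_J)$. Independently, each coordinate of $\xi_i$ equals the corresponding coordinate of $v_i$ with probability $(1+\delta)/2$, and equals its negative otherwise. Thus $\|\xi_i\|=1$ and $\mathbb E\xi_i=\delta v_i$.

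Let $\varrho(t)=\int_0^t(1-\beta(3t'/r))\,dt'$. This function vanishes on $[0,r/3]$. For $t\ge r$, it satisfies $\varrho'(t)=1$ and $\varrho(t)\ge t/3$. Define the *progress* $a_i$ and the *gate* $\Gamma_i$ by

$$
a_i(s)=\varrho(\|s_i\|)\,\chi\Big(\frac{\langle v_i,s_i\rangle}{\|s_i\|}\Big),\qquad
\Gamma_i(s)=\beta\Big(\frac{\|s_i\|}\ell\Big)\,\beta\Big(2\sum_{j<i}\psi(a_j/\ell)^2\Big),
$$

with $a_i=0$ at $s_i=0$. Finally, set

$$
H_0=-\ell\sum_i\Phi(a_i/\ell),\quad P=\sum_i\Gamma_i\,\pi_r(s_i),\quad W=\sum_i\Gamma_iv_i,\quad W_\xi=\frac1\delta\sum_i\Gamma_i\xi_i .
$$

Note that $\mathbb EW_\xi=W$.

**Lemma B.1.**

*(a) At each point, at most one gate is nonzero. If $\Gamma_i(s)\ne0$, then $a_j(s)>2\ell$ for all $j<i$. If $\Gamma_i(s)=0$, then all derivatives of $\Gamma_i$ vanish at $s$.*

*(b) We have $\|\nabla H_0\|\le C\sqrt J$ and $\|\nabla^2H_0\|\le C/r$. For $0\le k\le 3$,*

$$
\|\nabla^kP\|\le Cr^{1-k},\qquad\|\nabla^kW\|\le C\ell^{-k},\qquad\|\nabla^kW_\xi\|\le C\ell^{-k}/\delta .
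$$

*(c) There is a universal $c_0\in(0,1/2]$ such that $H=H_0-c_0\langle W,P\rangle$ satisfies $H(0)=0$ and $H\ge-6J\ell$, and $\|\nabla H(s)\|\ge c_0/2$ whenever $a_J(s)\le4\ell$.*

*Proof.* By scaling, take $\ell=1$.

(a) If $\Gamma_i\ne0$, then $a_i\le\|s_i\|<2$. Hence $\psi(a_i)=1$ and all later gates vanish. Also $\sum_{j<i}\psi(a_j)^2<1$, which forces $a_j>2$ for $j<i$. The last statement holds because all derivatives of $\beta$ vanish wherever $\beta$ does.

(b) The function $a_i$ vanishes for $\|s_i\|\le r/3$, and elsewhere $\|\nabla^ka_i\|\le C\|s_i\|^{1-k}$. Since $H_0$ is a sum over separate blocks, its bounds follow.

The derivatives of $\psi(a_j)$ vanish unless $\|s_j\|\ge2$, so they are bounded by $C$. Put $S=\sum_{j<i}\psi(a_j)^2$. Where $\Gamma_i\neq0$, we have $\|\nabla S\|\le C\sqrt S\le C$. The second and third derivatives of $S$ are block diagonal with bounded blocks. Thus $\|\nabla^k\Gamma_i\|\le C$. By (a), at most one summand contributes to $P$, $W$, $W_\xi$ and their derivatives at any point, which gives the remaining bounds.

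(c) For $s_i\ne0$, write $\hat s=s_i/\|s_i\|$ and $t=\langle v_i,\hat s\rangle$. Then

$$
\nabla_{s_i} a_i=\varrho'(\|s_i\|)\chi(t)\,\hat s+\frac{\varrho(\|s_i\|)}{\|s_i\|}\chi'(t)\,(v_i-t\hat s), \tag{13}
$$

and the two terms are orthogonal. For $\|s_i\|\ge r$, it follows that

$$
\|\nabla_{s_i} a_i\|^2\ge\min_{|t|\le1}\Big\{\chi(t)^2+\tfrac19\chi'(t)^2(1-t^2)\Big\}=:c_1^2>0 .
$$

By (b), $\|\nabla\langle W,P\rangle\|\le C_2$. Choose $c_0=\min\{1/2,\ c_1/(C_2+1)\}$. The claims about values follow from $P(0)=0$, $\Phi\le5$ and $|\langle W,P\rangle|\le2$.

Now let $i$ be the first index with $a_i\le4$, so that $\Phi'(a_i)=1$. If $\|s_i\|\ge r$, then $\|\nabla_{s_i}H\|\ge c_1-c_0C_2\ge c_0$.

If $\|s_i\|<r$, then near $s$ we have $\Gamma_i=1$ and $\langle W,P\rangle=\langle v_i,s_i\rangle$. Hence $-\nabla_{s_i}H=\nabla_{s_i}a_i+c_0v_i$. At $s_i=0$, this vector has norm $c_0$. Otherwise, use (13). When $|t|\le4/5$, the component orthogonal to $\hat s$ has norm at least $c_0\sqrt{1-t^2}\ge3c_0/5$, because $\chi'\ge0$. When $|t|>4/5$, the numbers $\chi(t)$ and $t$ have the same sign, so the component along $\hat s$ has norm at least $4c_0/5$. ∎

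### B.2 The Cost of Traversing the Chain

Say that $s$ *hits* block $i$ if $s_i\ne0$ and $\langle v_i,s_i\rangle\ge\|s_i\|/2$. If $s$ does not hit block $i$, then $a_i=-\varrho(\|s_i\|)$ in a neighborhood of $s$.

In each instance below, $x\in\mathbb R^{Jn}$ and $s$ is a part of $y$. Each instance also has the following property.

> **(★)** The sample functions depend on $v_i$ only through $a_i(s)$. Only one of the two objectives, called the noisy one, depends on $\xi$, and it does so only through $W_\xi(s)$.

**Lemma B.2.** *Assume (★), and draw the $v_i$ independently and uniformly. Suppose that an algorithm makes at most $N$ calls in total, of which fewer than $J/(16\delta^2)$ are to the noisy objective. If $n\ge32\ln(2J(N+1))$, then its output $\hat x$ hits block $J$ with probability at most $1/2$.*

*Proof.* Order the calls of all clients in one sequence, and regard the output as a final query. Say that a call *exposes* $\xi_i$ if it evaluates the noisy objective with sample $\xi$ at a point where $\Gamma_i\ne0$. By Lemma B.1(a), a call exposes at most one component of its sample, and its answer does not depend on the other components.

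Let $k=\lfloor1/(16\delta^2)\rfloor$. Let $\mathcal F_i$ be the event that some query hits block $i$ at a time when earlier calls have exposed the $i$-th component of at most $k$ distinct samples.

Fix $i$. Let $\mathcal S$ consist of the algorithm's random seed and, for all $j\ne i$, the vector $v_j$ and the $j$-th components of all samples. Consider a modified run in which $a_i$ is replaced everywhere by $-\varrho(\|s_i\|)$. Stop this run after it issues a query that would expose the $i$-th component of a $(k+1)$-st sample. Before the first hit on block $i$, the two runs receive the same answers. Consequently, on $\mathcal F_i$, one of the at most $N+1$ queries of the modified run hits block $i$.

Let $Z_1,\dots,Z_k$ be the distinct samples' $i$-th components exposed in the modified run, in order, padded with unused ones if necessary. Each is selected before its value has affected the run. Given $(\mathcal S,v_i)$, they are therefore independent copies of $\xi_i$. Every query of the modified run is a function of $(\mathcal S,Z_1,\dots,Z_k)$.

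Let $\mathbb Q$ be the law under which the $Z_l$ are instead uniform and independent of $(\mathcal S,v_i)$. Under $\mathbb Q$, each query is independent of $v_i$. By Hoeffding's inequality, it hits block $i$ with probability at most $e^{-n/8}$. The density of the true law with respect to $\mathbb Q$ is

$$
\prod_{l=1}^k\prod_{j=1}^n\big(1+\delta n\,Z_{l,j}v_{i,j}\big).
$$

Its second moment under $\mathbb Q$ is $(1+\delta^2)^{kn}\le e^{n/16}$. By Cauchy–Schwarz, each query hits block $i$ with true probability at most $e^{-n/32}$. Thus

$$
\Pr\Big(\bigcup_i\mathcal F_i\Big)\le J(N+1)e^{-n/32}\le\frac12 .
$$

Suppose that no $\mathcal F_i$ occurs and that the output hits block $J$. Then at least $k+1$ calls exposed a $J$-th component. By Lemma B.1(a), such a call hits every block $i<J$. Each of these blocks was therefore also exposed by at least $k+1$ calls. This requires $J(k+1)>J/(16\delta^2)$ calls to the noisy objective, a contradiction. ∎

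### B.3 Three Hard Instances

Each instance accounts for one term of $\Sigma_f+\Sigma_g$. In all three, the clients are identical, the initial point is $(0,0)$, and

$$
\lambda=\frac{24\sqrt\epsilon}{c_0\kappa},\qquad J=\Big\lfloor\frac{\Delta}{6\lambda\ell}\Big\rfloor,\qquad
g(x,y;\xi)=\mu\|y\|^2-\frac L2\langle x,s\rangle+\mu E_\xi(y).
$$

The lengths $r$ and $\ell$ will not depend on $\epsilon$. Put $E=\mathbb E_\xi E_\xi$. If

$$
\|\nabla^2E\|\le1\qquad\text{and}\qquad\mu\|\nabla^3E\|\le\rho, \tag{14}
$$

then $g$ is $\mu$-strongly convex in $y$, has smoothness constant at most $3\mu+L/2\le L$, and has a $\rho$-Lipschitz Hessian. Lemma B.1(b) also gives

$$
\|\lambda\nabla H_0\|+\|\lambda\nabla H\|\le C\sqrt{\lambda\Delta/\ell},\qquad
\|\lambda\nabla^2H_0\|+\|\lambda\nabla^2H\|\le C\lambda/r, \tag{15}
$$

and both bounds tend to zero with $\epsilon$.

Write $s_x$ for the $s$-part of $y_x$. For each instance and small $\epsilon$, we verify Assumption 3.2, (7), (14), and

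$$
h(x)=\lambda H(s_x),\qquad s_0=0,\qquad\sigma_{\min}(\nabla_xs_x)\ge\frac\kappa6,\qquad|a_J(s_x)-a_J(\kappa x/4)|\le\ell. \tag{16}
$$

**Instance I: noise in the upper gradient.** Take $y=s$, $r=\ell=\sigma_{f,1}/\sigma_{f,2}$, $E_\xi=0$, and

$$
f(x,y;\xi)=\lambda H_0-c_0\lambda\langle W_\xi,P\rangle .
$$

Then $s_x=\kappa x/4$ and $f=\lambda H$. Properties (★), (14) and (16) are immediate, and (15) gives Assumption 3.2. We have $\|\nabla^k\tilde f\|\le C\lambda\ell^{1-k}/\delta$, so $\delta=C\lambda/\sigma_{f,1}$ gives (7). Therefore

$$
\frac J{\delta^2}\ge\frac{c\,\Delta}{\lambda^3}\,\sigma_{f,1}\sigma_{f,2}. \tag{17}
$$

**Instance II: noise in the lower gradient.** Take $y=(s,w,\tau)\in\mathbb R^{Jn}\times\mathbb R^n\times\mathbb R$. For a small universal $c_2\le1$, set

$$
\ell=\frac{\sigma_{g,1}}{\sigma_{g,2}},\qquad r=\min\Big\{\ell,\frac\mu\rho,\frac{C_f}{L_f}\Big\},\qquad\gamma=\frac{c_0\lambda}{c_2K},
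$$

$$
\Lambda(s,w)=\langle\pi_r(w),P(s)\rangle,\qquad\Theta=\frac{2c_2\rho}{\mu}\Lambda .
$$

Define

$$
\begin{aligned}
f&=\lambda H_0-c_2L_f\Lambda-\tfrac12C_f\tau,\\
E_\xi&=\Big[\gamma^2\|W\|^2-2\gamma\langle\pi_\ell(w),W_\xi\rangle\Big]+\Big[\Theta^2-2\pi_r(\tau)\Theta\Big].
\end{aligned}
$$

Property (★) holds because $\|W\|^2=\sum_i\Gamma_i^2$.

*Regularity.* We have $\|\nabla^k\Lambda\|\le Cr^{2-k}$. Since $\rho r\le\mu$, the second bracket has $k$-th derivative of norm at most $Cc_2(\rho/\mu)r^{3-k}$. We can therefore fix $c_2$ so that:

- the second bracket satisfies (14) with both right-hand sides halved;
- $|\Theta|<r$ everywhere;
- $c_2L_f\|\nabla\Lambda\|\le C_f/4$ and $c_2L_f\|\nabla^2\Lambda\|\le L_f/2$.

For small $\epsilon$, we have $\gamma<r$. The mean of the first bracket then has $k$-th derivative of norm at most $C\gamma\ell^{1-k}$, which tends to zero with $\epsilon$. This proves (14), and (15) gives Assumption 3.2.

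*Solution.* On the open set $\{\|w\|<r,\ |\tau|<r\}$, up to a function of $x$ alone,

$$
g=\mu\Big(\|s-\kappa x/4\|^2+\|w-\gamma W(s)\|^2+(\tau-\Theta(s,w))^2\Big).
$$

The point at which all three squares vanish lies in this set. By strong convexity, it is $y_x$. At that point $\Lambda=\gamma\langle W,P\rangle$, so

$$
h(x)=\lambda H_0-c_2\Big(L_f+\frac{\rho C_f}\mu\Big)\gamma\langle W,P\rangle=\lambda H(\kappa x/4).
$$

This proves (16).

*Noise.* We have $\tilde g=-2\mu\gamma\langle\pi_\ell(w),W_\xi-W\rangle$, so $\|\nabla^k\tilde g\|\le C\mu\gamma\ell^{1-k}/\delta$. Choose $\delta=4C\mu\gamma/\sigma_{g,1}$. The bounds for $k=1,2,3$ become $\sigma_{g,1}/4$, $\sigma_{g,2}/4$ and $\sigma_{g,2}^2/(4\sigma_{g,1})$. By (3), they imply (7). Therefore

$$
\frac J{\delta^2}\ge\frac{c\,\Delta}{\lambda^3}\,\frac{K^2}{\mu^2}\,\sigma_{g,1}\sigma_{g,2}. \tag{18}
$$

**Instance III: noise in the lower Hessian.** Take $y=(s,\tau)$ and $r=\ell=\sigma_{g,2}/\sigma_{g,3}$. Define

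$$
f=\lambda H_0-\tfrac12C_f\tau,\qquad\Theta_\xi=\frac{2c_0\lambda}{C_f}\langle W_\xi,P\rangle,\qquad E_\xi=-2\pi_\ell(\tau)\Theta_\xi ,
$$

and let $\Theta=\mathbb E\Theta_\xi$. Property (★) is clear.

*Regularity.* We have $\|\nabla^k\Theta\|\le C(\lambda/C_f)\ell^{1-k}$ and $\|\nabla^kE\|\le C(\lambda/C_f)\ell^{2-k}$. For small $\epsilon$, these give $|\Theta|<\ell$ and (14). Assumption 3.2 follows from (15).

*Solution.* For $|\tau|<\ell$, the stationarity equations of $g(x,\cdot)$ are

$$
\tau=\Theta(s),\qquad s-\Theta(s)\nabla\Theta(s)=\kappa x/4 .
$$

The map $\Theta\nabla\Theta$ has norm at most $C(\lambda/C_f)^2\ell$. Its Lipschitz constant is at most $C(\lambda/C_f)^2$, which is at most $1/2$ for small $\epsilon$. By the contraction principle, the equations have a solution, and this solution is $y_x$.

Substitution gives $h(x)=\lambda H(s_x)$, and $s_0=0$ because $\Theta(0)=0$. The Jacobian $\nabla_xs_x=\frac\kappa4(\mathrm{Id}-\nabla(\Theta\nabla\Theta))^{-1}$ has singular values at least $\kappa/6$. The function $a_J$ is $C$-Lipschitz, so the last part of (16) also holds for small $\epsilon$.

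*Noise.* We have $\|\nabla^k\tilde g\|\le C\mu\lambda\ell^{2-k}/(C_f\delta)$. Choose $\delta=4C\mu\lambda/(C_f\sigma_{g,2})$. The bounds for $k=1,2,3$ become $\sigma_{g,2}^2/(4\sigma_{g,3})$, $\sigma_{g,2}/4$ and $\sigma_{g,3}/4$. By (3), they imply (7). Therefore

$$
\frac J{\delta^2}\ge\frac{c\,\Delta}{\lambda^3}\,U^2\sigma_{g,2}\sigma_{g,3}. \tag{19}
$$

### B.4 Proof of Theorem 4.1

Choose $\epsilon_0$ so that the smallness conditions above hold, together with $J\ge1$, $\delta\le1$ and $\gamma^2\le\Delta_y$. None of these conditions involves $n$, $M$ or the hidden vectors.

By (16) and Lemma B.1(c), $h(0)-\inf h\le6\lambda J\ell\le\Delta$. The lower solution at $x=0$ has norm $\gamma$ in Instance II and is zero in the other two. Condition (7) implies Assumption 3.4. All three instances thus satisfy Assumptions 3.1–3.4.

Take $N=M(N_f+N_g)$ and $n=\lceil32\ln(2J(N+1))\rceil$. Suppose that $M$ times the budget of the noisy objective is less than $J/(16\delta^2)$. By Lemma B.2, with probability at least $1/2$ the output does not hit block $J$. On that event $a_J(\kappa\hat x/4)\le0$, so $a_J(s_{\hat x})\le\ell$. Lemma B.1(c) and (16) then give

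$$
\|\nabla h(\hat x)\|\ge\frac\kappa6\cdot\lambda\cdot\frac{c_0}2=2\sqrt\epsilon .
$$

Averaged over the hidden vectors, $\mathbb E\|\nabla h(\hat x)\|^2\ge2\epsilon$. The same inequality holds for some fixed choice of these vectors, which contradicts the algorithm's guarantee.

The budget of the noisy objective is therefore at least $J/(16M\delta^2)$. Since $\lambda^{-3}$ is a universal multiple of $\kappa^3\epsilon^{-3/2}$, (17) gives the bound on $N_f$. The larger of (18) and (19) gives the bound on $N_g$.

Finally, consider the setting of [1]. There $\ell$ is fixed, $\mu\le L$, $1/r=O(\kappa)$, $\lambda=O(\sqrt\epsilon/\kappa)$ and $\gamma=O(\lambda)$. Each smallness condition holds once $\lambda$, $\lambda/r$, $\gamma$ and $\gamma/r$ are below thresholds that do not depend on $\kappa$. These four quantities are $O(\sqrt\epsilon)$ uniformly in $\kappa$, so $\epsilon_0$ can be chosen independently of $\kappa$. ∎

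## C Useful Propositions

**Proposition C.1.** *Under Assumptions 3.1–3.3, $\|u_x\|\le U$ and the map $x\mapsto z_x$ is $2\kappa$-Lipschitz. For $\|u\|\le U$, the maps*

$$
z\mapsto\nabla_{yy}g(z)u-\nabla_yf(z)\qquad\text{and}\qquad z\mapsto\nabla_xf(z)-\nabla_{xy}g(z)u
$$

*are $K$-Lipschitz. The function $h$ is $4\bar L$-smooth.*

*Proof.* Strong convexity gives $\|u_x\|\le C_f/\mu$ and $\mu\|y_x-y_{x'}\|\le L\|x-x'\|$. The two displayed maps have Lipschitz constant at most $L_f+\rho U=K$. Hence $\|\nabla\phi_{x'}(u_x)\|\le2\kappa K\|x-x'\|$, and so $\|u_x-u_{x'}\|\le2\kappa K\|x-x'\|/\mu$. Finally,

$$
\|\nabla h(x)-\nabla h(x')\|\le K\|z_x-z_{x'}\|+L\|u_x-u_{x'}\|\le4\kappa^2K\|x-x'\|. \qquad ∎
$$

**Proposition C.2 (a Landau-type inequality).** *Under Assumption 3.4, $\|N(z)\|_*\le2\sqrt{\sigma_{g,1}\sigma_{g,3}}$ for all $z$.*

*Proof.* For a unit vector $a$ and $t>0$,

$$
tN(z)a=\nabla_y\tilde g(z+ta)-\nabla_y\tilde g(z)-\int_0^t\big(N(z+t'a)-N(z)\big)a\,dt' .
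$$

Minkowski's inequality gives $\|N(z)a\|_{L^2}\le2\sigma_{g,1}/t+\sigma_{g,3}t/2$. For a unit vector $u$, the vector $N(z)^\top u$ is the derivative of $\nabla\tilde g$ in the direction $(0,u)$, so it obeys the same bound. Take the infimum over $t$. ∎
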